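# On Extension of Splines under Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spline of degree $k$ is a $C^{k-1}$ map on $\Re^n$ made of finitely many polynomial pieces of degree at most $k$. We study which data on a polyhedral set belong to a spline whose $k$th derivative obeys a convex constraint. Suppose that some $C^{k-1,1}$ map has its $k$th derivative in a compact convex set $K$. Suppose also that, up to degree $k$, it has piecewise polynomial values on a bounded polyhedral set and a piecewise polynomial $(k-1)$-jet on an arbitrary polyhedral set. We prove that a spline of degree $k$ has exactly the same data, with $k$th derivative in any prescribed neighborhood of $K$. This holds in every dimension and every degree. In particular, piecewise quadratic values and piecewise affine gradients on a polyhedral set come from a strongly convex quadratic spline if and only if the gradients are Lipschitz and the strong convexity inequality holds uniformly between points of the set. Examples show that the enlargement of $K$ and the convexity of $K$ are both needed.

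**Keywords.** Quadratic Spline, Convexity, Whitney Extension, Truncated Power.

## 1 Introduction

Fix an integer $k\ge1$. A map $F:\Re^n\to\Re^m$ is a *spline of degree $k$* if it is of class $C^{k-1}$ and there are finitely many polyhedra $S_j$ covering $\Re^n$, and polynomials $F_j$ of degree at most $k$, such that $F=F_j$ on $S_j$. For $k=1$ these are the piecewise affine maps. For $k=2$ and $m=1$ they are the quadratic splines that arise in Huber regression, penalty methods and complementarity problems.

Chen, Madsen and Zhang [6] set out to describe all quadratic splines, and especially the convex ones. They started from a rigidity property that goes back to Sun [18]: two adjacent pieces differ by a multiple of the square of an affine function. From it they derived the form

$$F(x)=Q(x)+\tfrac12\sum_i (a_i^Tx+b_i)_+^2, \tag{1}$$

with $Q$ quadratic. Contrary to Theorem 1 of [6], this form is not general. The Hessian of (1) has the same jump at almost every point of a hyperplane. The Hessian of the squared distance to the cone $\{0\le x_2\le x_1\}$, however, jumps across the positive $x_1$-axis and not across the negative one.

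The rigidity of adjacent pieces raises a question that comes before any formula: *which pieces can occur together in one convex quadratic spline?* If some pieces are prescribed, or only some values or gradients along faces, can the gaps be filled by finitely many further pieces? The same question arises in every degree, with convexity replaced by a convex constraint on $D^kF$. Earlier work answers parts of it:

- For a *finite* set of points, Wells [20] constructs a quadratic spline with the optimal Lipschitz constant of the gradient. Taylor, Hendrickx and Glineur [19] treat smooth strongly convex interpolation, and Brehm [4] treats nonexpansive piecewise affine maps.
- For *arbitrary* sets, sharp $C^{1,1}$ and convex $C^{1,1}$ extensions are known [1, 12, 20]. These need not be splines, even if the data are piecewise polynomial.
- Subanalytic and semialgebraic versions of Whitney's theorem [21] are proved in [11] and, in the plane, in [9]. They give neither polynomial pieces nor sharp derivative bounds.
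- Macro-elements such as [13, 14, 15] interpolate by piecewise polynomials. They are not designed to preserve convexity or sharp bounds for arbitrary data.

We show that, up to an arbitrarily small loss in the constraint, splines face no obstruction beyond those faced by all $C^{k-1,1}$ maps. Let $G$ be such a map, with $D^kG$ in a compact convex set $K$. Assume that $G$ is piecewise polynomial of degree at most $k$ on a bounded polyhedral set $E$. Assume that $D^jG$ is piecewise polynomial of degree at most $k-j$, for each $j<k$, on a polyhedral set $A$, which may be unbounded. Theorem 3 gives a spline of degree $k$ with exactly these data and with $D^kF$ within $\epsilon$ of $K$. The sets may have cells of any dimensions, and further convex constraints may be imposed on finitely many polytopes. To our knowledge this is new already for strongly convex quadratic splines. The proof gives no bound on the number of pieces.

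Section 2 replaces the terms in (1) by multivariate truncated powers and develops an approximation tool. Section 3 solves the extension problem on cones, by induction on the dimension. Section 4 proves the general theorem. Section 5 specializes it to convex quadratic splines and shows its limits, and Section 6 lists what remains open.

## 2 Representation of a Homogeneous Spline

A *polyhedral set* is a finite union of closed convex polyhedra. It is *conic* if it is nonempty and the polyhedra are cones with apex $0$. Tensors carry the operator norm $|\cdot|$. We write $C^{k-1,1}$ for the $C^{k-1}$ maps whose derivative of order $k-1$ is globally Lipschitz, and put $\|G\|=\operatorname{ess\,sup}|D^kG|$. A map is *flat* at a point if its derivatives of orders $0,\dots,k-1$ vanish there. If $u\in C^{k-1,1}$ is flat on a nonempty closed set $A$, then

$$|D^ju(z)|\le \|u\|\operatorname{dist}(z,A)^{k-j},\qquad 0\le j<k. \tag{2}$$

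**Definition 1** *A map $G$ has* spline values *on $E$ if $E$ is a finite union of polyhedra, on each of which $G-P$ vanishes for some polynomial $P$ of degree at most $k$. It has a* spline jet *on $A$ if the same holds for $A$ with "is flat" in place of "vanishes". The values or the jet are* conic *if the polyhedra can be taken to be cones with apex $0$ and the polynomials homogeneous of degree $k$. A map $F$* has the data of $G$ on $(E,A)$ *if $F-G$ vanishes on $E$ and is flat on $A$.*

Taylor expansion normal to each cell shows that $G$ has a spline jet on $A$ exactly when each $D^jG$, $j<k$, is piecewise polynomial of degree at most $k-j$ on $A$.

Unless another degree is named, *homogeneous* means positively homogeneous of degree $k$. Estimates for homogeneous maps need only be checked near the unit sphere. A *multiplier* is a smooth function on $\Re^d\setminus\{0\}$ that is homogeneous of degree $0$. Supports of multipliers are taken in $\Re^d\setminus\{0\}$.

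A *fan* is a finite face-to-face decomposition of $\Re^d$ into simplicial cones. Any finitely many conic polyhedral sets are unions of cones of a single fan. For a cone $\sigma$ of a fan, $\operatorname{st}\sigma$ is the union of the relative interiors of the cones containing $\sigma$. It is an open cone, it satisfies $\operatorname{st}\sigma+\sigma\subset\operatorname{st}\sigma$, and it misses every cone of the fan that does not contain $\sigma$. When $\sigma$ is fixed, we write points as $(x,y)$, with $x$ in the span of $\sigma$ and $y$ in its orthogonal complement. We write $\partial\sigma$ for the relative boundary.

Call a list $X$ of $d+k$ vectors in $\Re^d$ *admissible* if it lies in an open half-space and any $d$ of its members are linearly independent. The *truncated power* $T_X$ is the density of the image of Lebesgue measure on $\Re_+^{d+k}$ under $t\mapsto Xt$. We use the following standard facts [3, 7]. For $k=0$, $T_X$ is $|\det X|^{-1}$ times the indicator of $\operatorname{cone}X$. For $k\geq1$, it is a homogeneous spline of degree $k$, positive in the interior of $\operatorname{cone}X$ and zero elsewhere. With $I_zf=\int_0^\infty f(\cdot-tz)\,dt$, we have

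$$T_{X\cup z}=I_zT_X,\qquad D_zT_{X\cup z}=T_X .$$

In this section functions are real valued, and the results apply to maps componentwise. The first lemma is a conic analogue of Seidel's B-spline representation [16]. See also [5] for degree one.

**Lemma 1** *Let $C\subset\Re^d$ be a pointed $d$-dimensional polyhedral cone. A homogeneous spline $u$ that vanishes outside $C$ is a linear combination of functions $T_X$ with admissible $X\subset C$.*

**Proof:** Divide $C$ into simplicial cones on which $u$ is polynomial, and let $Y_1,\dots,Y_q$ be their lists of generators. Choose $z_1,\dots,z_k\in C$ so that every list $Y_i\cup\{z_1,\dots,z_k\}$ is admissible. The distributional derivative $D_{z_1}\cdots D_{z_k}u$ is a piecewise constant function, so it equals $\sum_ic_iT_{Y_i}$. Since $C$ is pointed, $I_zD_z$ is the identity on locally Lipschitz functions supported in $C$, for $z\in C\setminus\{0\}$. Hence $u=\sum_ic_iT_{Y_i\cup\{z_1,\dots,z_k\}}$. □

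**Lemma 2** *Let $\sigma\subset\Re^r$ be a pointed $r$-dimensional polyhedral cone and let $z$ be an interior point. For each multi-index $\beta\in\mathbb N^c$ with $|\beta|<k$, let $g_\beta$ be a homogeneous spline of degree $k-|\beta|$ that vanishes outside $\sigma$. Then there is a homogeneous spline $s$ of degree $k$ on $\Re^r\times\Re^c$ with $\partial_y^\beta s(x,0)=g_\beta(x)$, vanishing outside the pointed polyhedral cone*

$$\sigma_z=\{(x,y)\mid x-\|y\|_1z\in\sigma\}.$$

**Proof:** The case $c=0$ is trivial. Let $c=1$. Take $0\le i<k$ and a homogeneous spline $g$ of degree $k-i$ supported in $\sigma$. By Lemma 1, for generic $z_1,\dots,z_i\in\sigma$ the function $\tilde g=I_{z_1}\cdots I_{z_i}g$ is a homogeneous spline of degree $k$. So is

$$\sum_{S\subset\{1,\dots,i\}}(-1)^{|S|}\,\tilde g\Big(x-yz-y\sum_{a\in S}z_a\Big)=y^i\int_{[0,1]^i}g\Big(x-yz-y\sum_at_az_a\Big)dt .$$

For $y\ge0$ this function vanishes outside $\sigma_z$. Its $y$-derivative of order $a$ at $y=0$ is $0$ for $a<i$ and $i!\,g$ for $a=i$. For $i<a<k$ it is a homogeneous spline of degree $k-a$ supported in $\sigma$.

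We can therefore match $g_0,\dots,g_{k-1}$ successively on the half-space $y\ge0$, and symmetrically on $y\le0$. The two halves have the same derivatives of order less than $k$ on $y=0$, so they form a spline.

For $c>1$, write $y=(y',y_c)$. For each $i<k$, induction on $c$, with degree $k-i$, extends the family $(g_{(\beta',i)})_{\beta'}$ to a spline supported in $\{x-\|y'\|_1z\in\sigma\}$. Apply the case $c=1$ to this cone and its interior point $(z,0)$. □

**Theorem 1** *Let $A\subset B\subset\Re^d$ be conic polyhedral sets. Let $G\in C^{k-1}$ have a conic spline jet on $B$ and be flat on $A$. Then there is a linear combination $F$ of truncated powers $T_X$ of degree $k$, with $X$ admissible and $A\cap\operatorname{int}\operatorname{cone}X=\emptyset$, such that $G-F$ is flat on $B$.*

**Proof:** Take a fan in which $A$ and $B$ are unions of cones. We treat the cones of $B$ in order of increasing dimension. Suppose that $G$ is flat on $A$ and on all cones preceding $\sigma\not\subset A$. Then $G$ is flat on $\partial\sigma$. Hence the functions $\partial_y^\beta G(x,0)$ on $\sigma$, extended by zero, satisfy the assumptions of Lemma 2. Let $s$ be the resulting spline.

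If $z$ is long enough, then $(z,y)\in\operatorname{st}\sigma$ whenever $\|y\|_1=1$. It follows that $\operatorname{int}\sigma_z\subset\operatorname{st}\sigma$. Thus $s$ is flat on $A$ and on the preceding cones, and $G-s$ is flat on $\sigma$. By Lemma 1, $s$ is a combination of functions $T_X$ with $X\subset\sigma_z$. Replace $G$ by $G-s$ and continue. □

With $B=\Re^d$, the theorem represents every homogeneous spline by truncated powers. We next show that the product of a spline and a smooth function is nearly a spline.

**Lemma 3** *Let $X=(x_1,\dots,x_N)$, $N=n+k$, be admissible in $\Re^n$. Let $\psi$ be smooth with compact support in an open set $W$. Then there are splines $s_h$ of degree $k$, with compact support in $W\cap\operatorname{cone}X$, such that $\|s_h-\psi T_X\|\to0$ as $h\to0$.*

**Proof:** For a set $S$ of indices put $D_S=\prod_{i\in S}D_{x_i}$ and $\Delta_S=\prod_{i\in S}\Delta_i$, where $\Delta_if=f-f(\cdot-hx_i)$. The box spline $B_h=\Delta_{\{1,\dots,N\}}T_X$ is supported in $X[0,h]^N$. Define

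$$s_h=\sum_{\alpha\in\mathbb N^N}\psi(hX\alpha)\,B_h(\cdot-hX\alpha).$$

The sum is finite and has the required support for small $h$.

The operators $D_I$ with $|I|=k$ span the homogeneous differential operators of order $k$. Indeed, the $\binom{n+k-1}{k}$ polynomials $\prod_{i\in I}x_i^T\xi$ with $I\subset\{1,\dots,N-1\}$ are linearly independent. To see this, evaluate them at a nonzero $\xi$ orthogonal to $n-1$ of the vectors $x_1,\dots,x_{N-1}$.

Fix $I$ and let $J$ be its complement in $\{1,\dots,N\}$. Then $D_IB_h=|\det X_J|^{-1}\Delta_I\mathbf 1_{X_J[0,h)^n}$. Summation by parts gives, for almost every $x$,

$$D_Is_h(x)=|\det X_J|^{-1}\sum_{S\subset I}\sum_\alpha(\Delta_S\psi)(hX\alpha)\;\mathbf 1\big[x\in hX\alpha+X_J[0,h)^n\big].$$

Here $\alpha_i\ge1$ on $S$, $\alpha_i=0$ on $I\setminus S$, and $\alpha_J\ge0$. For given $\alpha_S$, exactly one $\alpha_J$ contributes if $h\alpha_S$ lies in the polytope

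$$R_S(x)=\{t\in\Re_+^S\mid x-X_St\in\operatorname{cone}X_J\},$$

and none contributes otherwise. The contribution is $h^{|S|}(D_S\psi(x)+O(h))$.

For bounded $x$ these polytopes are uniformly bounded. So $h^{|S|}$ times the number of contributing points is $\operatorname{vol}R_S(x)+O(h)$, uniformly. Finally,

$$|\det X_J|^{-1}\operatorname{vol}R_S(x)=T_{X_{S\cup J}}(x)=D_{I\setminus S}T_X(x).$$

By Leibniz's rule, $D_Is_h\to D_I(\psi T_X)$ in $L^\infty$. □

Let $A\subset\Re^d$ be a conic polyhedral set, with $d\ge2$. Call a homogeneous function $v$ *$A$-tame* if every unit vector has a neighborhood in which $v$ is a finite sum of products $\chi s$. Here $\chi$ is a multiplier, and $s$ is a homogeneous spline that is flat at the points of $A$ in that neighborhood. Away from $A$, smooth homogeneous functions have this form, since $s$ may be a power of a linear form.

**Lemma 4** *If $v$ is $A$-tame and $\delta>0$, then there is a homogeneous spline $s$, flat on $A$, with $\|s-v\|<\delta$.*

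**Proof:** Fix a unit vector $p$ and use the chart $w\mapsto p+w$, $w\in p^\perp$. On a small ball $W$ around $w=0$, each spline in the local expression of $v$ has the form $Q+f$. Here $Q$ is a polynomial of degree less than $k$ and $f$ is a homogeneous spline in $w$.

If $p\in A$, then $A$ agrees on $W$ with a conic polyhedral set $A_p$. In this case $Q=0$ and $f$ is flat on $A_p$. By Theorem 1, $f$ is a combination of functions $T_X$ with $A_p\cap\operatorname{int}\operatorname{cone}X=\emptyset$.

If $p\notin A$, shrink $W$ so that it misses $A$ and some translated truncated power is a positive polynomial on it. Then $Q$ is a smooth multiple of that truncated power, and $f$ is again a combination of truncated powers.

Now take a finite partition of unity by multipliers, subordinate to these neighborhoods, and apply Lemma 3 to each term. The approximants have compact support in $W$ and are flat on $A$. Extend each of them by $s(tp+w)=t^ks(w/t)$ for $t>0$, and by zero for $t\le0$. This produces homogeneous splines that are flat on $A$. The extension is bounded in the seminorm $\|\cdot\|$ on functions supported in $W$, so the sum converges to $v$. □

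## 3 Extension of Homogeneous Splines

**Definition 2** *A* constraint *$\mathcal K$ is a finite list of pairs $(\Omega_i,K_i)$, $i=0,1,\dots$. Each $\Omega_i$ is a full-dimensional polyhedron, $\Omega_0$ is the whole space, and each $K_i$ is a compact convex set of symmetric $k$-linear maps. A map $G\in C^{k-1,1}$* satisfies *$\mathcal K$ if $D^kG\in K_i$ almost everywhere on $\Omega_i$, for every $i$. Replacing each $K_i$ by its closed $\epsilon$-neighborhood $K_i^\epsilon$ gives the constraint $\mathcal K^\epsilon$.*

Satisfying $\mathcal K$ is a convex condition on $G$. It passes to locally uniform limits, as mollification shows. Hence the maps that satisfy $\mathcal K$ and have prescribed data on $(E,A)$, with $A\ne\emptyset$, form a compact convex set in $C^{k-1}_{\rm loc}$. We will apply the Markov–Kakutani theorem to such sets: a commuting family of continuous affine self-maps of a nonempty compact convex subset of a locally convex space has a common fixed point.

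The goal of this section is the following result.

**Theorem 2** *Let $E,A\subset\Re^d$ be conic polyhedral sets, and let $\mathcal K$ be a constraint whose regions $\Omega_i$ are cones with apex $0$. Suppose that $G\in C^{k-1,1}$ satisfies $\mathcal K$, has conic spline values on $E$, and has a conic spline jet on $A$. Then for every $\epsilon>0$ there is a homogeneous spline that satisfies $\mathcal K^\epsilon$ and has the data of $G$ on $(E,A)$.*

We begin with a patching lemma. Its logarithmic cutoff is a familiar device; compare Fefferman's gentle partitions of unity [8]. Fix a smooth $\kappa:\Re\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$.

**Lemma 5** *Let $A$ be a conic polyhedral set and let $G\in C^{k-1,1}$ be homogeneous. For each unit vector $p\in A$, let $N_p$ be an open cone containing $p$. Let $F_p\in C^{k-1,1}$ be homogeneous, with $F_p-G$ flat on $A\cap N_p$. Given $\delta>0$, there are finitely many $p_i$ and multipliers $\phi_i\ge0$, supported in $N_{p_i}$, such that $\sum\phi_i\le1$, with equality near $A\setminus\{0\}$, and*

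$$\Big|D^k\sum_i\phi_i(F_{p_i}-G)-\sum_i\phi_iD^k(F_{p_i}-G)\Big|\le\delta . \tag{3}$$

**Proof:** Choose multipliers $\chi_i$ with all the required properties except (3), and put $u=\sum\chi_i(F_{p_i}-G)$. Then $u$ is flat on $A$. The remainder

$$R=D^ku-\sum\chi_iD^k(F_{p_i}-G)$$

involves only derivatives of $F_{p_i}-G$ of order less than $k$. It is therefore continuous on the unit sphere and vanishes there on $A$.

Let $d_A$ be a regularized distance to $A$ [17, Chapter VI]. It is comparable to $\operatorname{dist}(\cdot,A)$, is smooth off $A$, and satisfies $|D^jd_A|\le C_j\operatorname{dist}(\cdot,A)^{1-j}$. For large $M$ put

$$\theta(z)=\kappa\big(M^{-1}\log d_A(z/|z|)\big),$$

with $\theta=1$ on $A$. On the unit sphere, $|D^j\theta|\le CM^{-1}\operatorname{dist}(\cdot,A)^{-j}$ for $1\le j\le k$. By (2), $|D^k(\theta u)-\theta D^ku|\le C'/M$. Also $\theta R\to0$ uniformly as $M\to\infty$, because the support of $\theta$ shrinks to $A$. Take $\phi_i=\theta\chi_i$. □

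In the next two lemmas $d\ge2$, and Theorem 2 is assumed in dimension $d-1$. The objects $G,E,A,\mathcal K$ are as in Theorem 2, and $G$ is assumed to be *homogeneous*.

**Lemma 6** *For every unit vector $p\in A$ and every $\delta>0$ there is a homogeneous spline $F_p$ that, on an open cone containing $p$, satisfies $\mathcal K^\delta$ and has the data of $G$ on $(E,A)$.*

**Proof:** Let $\pi$ be the orthogonal projection onto $p^\perp$. Let $Q$ be the Taylor polynomial of degree $k-1$ of $w\mapsto G(p+w)$, $w\in p^\perp$, at $w=0$. Put

$$P(tp+w)=t^kQ(w/t),\qquad g(w)=(G-P)(p+w).$$

Then $P$ is a homogeneous polynomial and $g$ is flat at $0$.

Near $w=0$, the sets $E$ and $A$ agree in this chart with conic polyhedral sets $E'$ and $A'$. If $p\notin E$, take $E'=\{0\}$. The polynomials describing the data of $g$ near $0$ have degree at most $k$. Since $g$ is flat at $0$, they may be taken homogeneous of degree $k$.

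Along a sequence $\lambda\to0$, the maps $\lambda^{-k}g(\lambda\,\cdot)$ converge in $C^{k-1}_{\rm loc}$ to some $g_0$. This limit has conic spline values on $E'$ and a conic spline jet on $A'$. These agree with the data of $g$ near $0$. Moreover, along the same sequence,

$$\lambda^{-k}(G-P)\big(p+\lambda(tp+w)\big)=(1+\lambda t)^k\lambda^{-k}g\Big(\frac{\lambda w}{1+\lambda t}\Big)\longrightarrow g_0(w)$$

locally uniformly. Each $\Omega_i$ containing $p$ agrees near $p$ with $\Re p+\Omega_i'$, for a cone $\Omega_i'\subset p^\perp$. Passing to the limit in the constraint shows that, almost everywhere on $\Omega_i'$, $D^kg_0$ lies in the compact convex set

$$K_i'=\{B\mid D^kP+\pi^*B\in K_i\}.$$

Here $\pi^*B$ denotes $B$ composed with $\pi$ in each argument.

Theorem 2 in $p^\perp$ gives a homogeneous spline $f$ with the data of $g_0$ on $(E',A')$ and with $D^kf\in(K_i')^\delta$ on $\Omega_i'$. Put $F_p=P+f\circ\pi$. It satisfies $\mathcal K^\delta$ near $p$. It has the required data in the chart near $w=0$, and hence, by homogeneity, on an open cone. □

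The next lemma is the main step. It turns the jet on one more cone into a spline jet, without moving the values on $E$.

**Lemma 7** *Take a fan in which $E$, $A$ and the $\Omega_i$ are unions of cones, and such that $G$ is polynomial on each cone in $E$. Let $\sigma\not\subset A$ be a cone of the fan with $\partial\sigma\subset A$. For every $\epsilon>0$ there is a homogeneous $G'\in C^{k-1,1}$ that satisfies $\mathcal K^\epsilon$, has the data of $G$ on $(E,A)$, and has a conic spline jet on $\sigma$.*

**Proof:** We modify $G$ three times, each time with an arbitrarily small enlargement of the constraint. Note that $\operatorname{st}\sigma$ misses $A$.

*Step 1: a collar along $A$.* Apply Lemma 5 to the splines of Lemma 6, and replace $G$ by $G+\sum\phi_i(F_{p_i}-G)$. The data on $(E,A)$ are unchanged. By (3), the new $k$th derivative is close to a convex combination of the old one and those of the $F_{p_i}$. We may thus assume that

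$$G=\sum_i\phi_iF_{p_i},\qquad\sum_i\phi_i=1\qquad\text{on an open cone }N\supset A\setminus\{0\}. \tag{4}$$

By Theorem 1 there is also a homogeneous spline $F_0$ with $G-F_0$ flat on $A$.

*Step 2: the part of the jet determined by $E$.* For a $C^{k-1}$ map $H$, let

$$\mathcal TH(x,y)=\sum_{|\beta|<k}\partial_y^\beta H(x,0)\,y^\beta/\beta! .$$

Consider the cones $\tau$ of the fan with $\sigma\subset\tau\subset E$; there may be none. Let $\mathcal I$ be the space of polynomials in $y$, of degree less than $k$, that vanish on the $y$-projection of every such $\tau$. It is a graded space. Choose a linear projection $\Pi$ onto $\mathcal I$ that preserves the grading, and let it act componentwise.

Let $G_\tau$ be a homogeneous polynomial equal to $G$ on $\tau$. If $x$ is in the relative interior of $\sigma$ and $y$ is in the projection of $\tau$, then $(x,\lambda y)\in\tau$ for small $\lambda>0$. Hence $\mathcal TG(x,y)=\mathcal TG_\tau(x,y)$ for such $x$ and $y$. The operator $1-\Pi$ depends linearly on the restrictions to these projections, and on nothing else. Therefore

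$$P=(1-\Pi)\,\mathcal TG\qquad(x\in\sigma)$$

is a homogeneous polynomial of degree $k$ in $(x,y)$, determined by the values of $G$ on $E$. On each $\tau$ as above, $P=\mathcal TG_\tau$. Consequently $u=G-P$ satisfies

$$u(x,y)=G_\tau(0,y)\qquad\text{on }\tau. \tag{5}$$

*Step 3: smoothing along $\sigma$.* Let $\ell(x)$ be a linear form that is positive on $\sigma\setminus\{0\}$. Choose a multiplier $0\le\phi\le1$, supported in $\operatorname{st}\sigma\cap\{\ell(x)>0\}$, that equals $1$ near $\sigma\setminus(N\cup\{0\})$. With a smooth, compactly supported probability density $\rho_0$ on the span of $\sigma$, put

$$u_\delta(x,y)=\int u\big(x+\delta\ell(x)a,\;y\big)\rho_0(a)\,da,\qquad G_1=(1-\phi)G+\phi\,(P+u_\delta).$$

The coefficients of $\mathcal Tu_\delta$ are smooth where $\ell(x)>0$.

On the part of the unit sphere in the support of $\phi$, the coordinates along the generators of $\sigma$ are bounded away from zero. So for small $\delta$, the linear maps $\Lambda(x,y)=(x+\delta\ell(x)a,y)$ keep each point of $\operatorname{supp}\phi$ in every cone of the fan that contains it. By (5), $G_1=G$ on $E$. Clearly $G_1-G$ is flat on $A$.

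Furthermore, $D^k(P+u\circ\Lambda)=(D^kG)\circ\Lambda+O(\delta)$, and $u_\delta\to u$ in $C^{k-1}_{\rm loc}$. Hence $G_1$ satisfies an arbitrarily small enlargement of the constraint if $\delta$ is small. Fix such a $\delta$.

*Step 4: approximating the jet.* Choose a multiplier $\psi$, supported in $N$, that equals $1$ near $\sigma\cap\operatorname{supp}(1-\phi)$. By (4), the map

$$v=(1-\phi)\psi\,(G-F_0)+\phi\,(P-F_0+\mathcal Tu_\delta)$$

is $A$-tame. It satisfies $\mathcal Tv=\mathcal T(G_1-F_0)$ for $x\in\sigma$. Given $\eta>0$, Lemma 4 provides a homogeneous spline $s$, flat on $A$, with $\|s-v\|<\eta$. Write

$$\Pi\,\mathcal T(s-v)=\sum_ie_i(x)P_i(y)\qquad(x\in\sigma),$$

where the $P_i$ form a fixed basis of $\mathcal I$ and $P_i$ is homogeneous of degree $k-q_i$. Each $e_i$ is homogeneous of degree $q_i\ge1$. Its derivatives of order less than $q_i$ vanish on $\partial\sigma$, because $s-v$ is flat there. Extended by zero outside $\sigma$, it is of class $C^{q_i-1,1}$ with $|D^{q_i}e_i|\le C\eta$. Here and below, $C$ does not depend on $s$ or $\eta$.

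*Step 5: correcting the jet.* Choose a ball in $\sigma$ so far out that $(a,y)\in\operatorname{st}\sigma$ for all $a$ in its closure and all $|y|=1$. Let $\rho$ be a smooth function supported in this ball, with $\int\rho\,q=q(0)$ for all polynomials $q$ of degree at most $k$. A bump function times a suitable polynomial will do. Define the homogeneous map

$$h(x,y)=\sum_iP_i(y)\,\tilde e_i(x,y),\qquad\tilde e_i(x,y)=\int e_i(x-|y|a)\rho(a)\,da .$$

If $\dim\sigma=d$, this simply means $h=\sum P_ie_i$, and the properties below are immediate.

Otherwise, $\tilde e_i$ is smooth for $y\neq0$. Let $Q_i$ be the Taylor polynomial of $e_i$ of degree $q_i-1$ at a point $x_0$. The averaging reproduces $Q_i$, and $|e_i-Q_i|\le C\eta|x-x_0|^{q_i}$. Differentiating the kernel gives

$$|D^j(\tilde e_i-Q_i)(x_0,y)|\le C\eta|y|^{q_i-j},\qquad0\le j\le k .$$

It follows that

$$\Big|D^j\Big(h-\sum_iP_iQ_i\Big)(x_0,y)\Big|\le C\eta|y|^{k-j},\qquad 0\le j\le k.$$

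The polynomial $\sum P_iQ_i$ has degree less than $k$. Thus $D^kh$ is bounded by $C\eta$, and the lower derivatives of $h$ extend continuously to $y=0$. So $h\in C^{k-1,1}$, $\|h\|\le C\eta$, and $\mathcal Th=\sum e_iP_i$.

By the choice of $\rho$, the points of $\operatorname{supp}h$ with $y\ne0$ lie in $\operatorname{st}\sigma$. At points with $y=0$ outside the relative interior of $\sigma$, $h$ is flat. Hence $h$ is flat outside $\operatorname{st}\sigma$, and in particular on $A$. It also vanishes on $E\cap\operatorname{st}\sigma$, since every $P_i$ does.

Put $G'=G_1+h$. It has the data of $G$ on $(E,A)$, and it satisfies $\mathcal K^\epsilon$ if all the errors are small. Since $G_1=G$ on $E$, we have for $x\in\sigma$

$$\mathcal TG'=\mathcal TG_1+\Pi\,\mathcal T(s+F_0-G_1)=P+\Pi\,\mathcal T(s+F_0).$$

The right side is a homogeneous polynomial in $(x,y)$ over each cone of a finite subdivision of $\sigma$. So $G'$ has a conic spline jet on $\sigma$. □

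**Proof of Theorem 2:** The dilations $H\mapsto\lambda^{-k}H(\lambda\,\cdot)$ preserve the compact convex set of maps that satisfy $\mathcal K$ and have the data of $G$ on $(E,A)$. By the Markov–Kakutani theorem we may assume that $G$ is homogeneous. For $d=1$ it is then a spline.

For $d\ge2$, argue by induction on $d$. Choose a fan as in Lemma 7. Apply that lemma to the cones not contained in $A$, in order of increasing dimension, and add each cone to $A$ once it has been treated. The values on $E$ never change, so the same fan serves throughout. After finitely many steps, with total enlargement at most $\epsilon$, the map has a conic spline jet on $\Re^d$. It is therefore a homogeneous spline. □

## 4 Extension of General Splines

We now remove homogeneity. The additional work concerns the directions in which $A$ is unbounded.

**Theorem 3** *Let $A\subset\Re^n$ be a polyhedral set and let $E\subset\Re^n$ be a bounded polyhedral set; either may be empty. Let $\mathcal K$ be a constraint whose regions other than $\Omega_0=\Re^n$ are bounded. Suppose that $G:\Re^n\to\Re^m$ is of class $C^{k-1,1}$, satisfies $\mathcal K$, has spline values on $E$, and has a spline jet on $A$. Then for all $\epsilon,R>0$ there is a spline $F$ of degree $k$ such that*

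1. *$F-G$ vanishes on $E$ and is flat on $A$;*
2. *$F$ satisfies $\mathcal K^\epsilon$;*
3. *$|D^j(F-G)(x)|\le\epsilon$ for $|x|\le R$ and $0\le j<k$.*

**Proof:** Every map has a spline jet on a finite set. If we add a fine finite net of the ball $|x|\le R$ to $A$, then assertion 3 follows from assertions 1 and 2 by (2). We prove these two by induction on $n$, the case $n=0$ being trivial.

Write $A=\bigcup C_\nu$, with $G-P_\nu$ flat on the polyhedron $C_\nu$. Let $C_\nu^\infty$ be the recession cone of $C_\nu$, and let $A^\infty=\{0\}\cup\bigcup C_\nu^\infty$. Fix a small $\delta>0$.

*Step 1: one direction at infinity.* Let $p\in A^\infty$ be a unit vector, and call $\nu$ *relevant* to $p$ if $p\in C_\nu^\infty$. We claim that there is a spline $F_p$ with $D^kF_p\in K_0^\delta$ such that $F_p-G$ is flat on every relevant $C_\nu$.

Fix a relevant $\nu_0$ and put $u=G-P_{\nu_0}$. By (2), the derivatives of $u$ of order less than $k$ are bounded on each half-line $x+\Re_+p$. For relevant $\nu$, $x\in C_\nu$ and $j<k$, the polynomial $t\mapsto D^j(P_\nu-P_{\nu_0})(x+tp)$ is therefore constant.

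Consider the maps $v\in C^{k-1,1}$ such that $D^k(P_{\nu_0}+v)\in K_0$ almost everywhere and $v-(P_\nu-P_{\nu_0})$ is flat on $C_\nu+\Re p$ for all relevant $\nu$. They form a compact convex set, invariant under translations along $p$. The set is nonempty, because it contains the limit points of $u(\cdot+tp)$ as $t\to\infty$. By the Markov–Kakutani theorem it contains a map $g\circ\pi$, where $\pi$ is the projection onto $p^\perp$.

The map $g$ has a spline jet on the union of the relevant sets $\pi C_\nu$. Also $D^kg$ lies in $\{B\mid D^kP_{\nu_0}+\pi^*B\in K_0\}$. The induction hypothesis replaces $g$ by a spline $f$ with the same jet on that union, enlarging the constraint by $\delta$. Then $F_p=P_{\nu_0}+f\circ\pi$ proves the claim.

*Step 2: all directions at infinity.* Let $P_\nu^\infty$ be the part of $P_\nu$ of degree $k$. By (2), every limit point of $\lambda^{-k}G(\lambda\,\cdot)$ as $\lambda\to\infty$ has the jet of $P_\nu^\infty$ on $C_\nu^\infty$. It is flat at $0$ and has its $k$th derivative in $K_0$. The Markov–Kakutani theorem gives a homogeneous map $G^\infty$ with these properties.

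Since $F_p$ is a spline, $F_p^\infty=\lim_{\lambda\to\infty}\lambda^{-k}F_p(\lambda\,\cdot)$ exists pointwise, and hence in $C^{k-1}_{\rm loc}$. It is homogeneous and has the jet of $P_\nu^\infty$ on every relevant $C_\nu^\infty$.

Apply Lemma 5 to $A^\infty$, $G^\infty$ and the $F_p^\infty$. Choose the cones $N_p$ to meet only relevant recession cones. For $|x|\ge1$ put

$$H=G^\infty+\sum_i\phi_i\,(F_{p_i}-G^\infty). \tag{6}$$

We have $D^j(F_p-F_p^\infty)=o(|x|^{k-j})$ for $j<k$, and the left side of (3) involves only such derivatives. Hence $D^kH\in K_0^{3\delta}$ for large $|x|$.

A distant point of $C_\nu$ has a direction close to $C_\nu^\infty$. Near such a point $\sum\phi_i=1$, and $\phi_i$ vanishes unless $\nu$ is relevant to $p_i$. So $H-G$ is flat at all sufficiently distant points of $A$.

*Step 3: joining $G$ to $H$.* Let $\theta(x)=\kappa(M^{-1}\log|x|-3)$ and

$$G_1=\theta G+(1-\theta)H .$$

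Then $G_1=G$ for $|x|\le e^M$ and $G_1=H$ for $|x|\ge e^{2M}$. For $|x|\geq1$ we have $|D^j\theta|\le CM^{-1}|x|^{-j}$ when $1\le j\le k$, and $|D^j(G-H)|\le C|x|^{k-j}$ when $j\le k$. For large $M$, therefore, $G_1$ satisfies $\mathcal K^{4\delta}$ and has the data of $G$ on $(E,A)$.

*Step 4: homogenization.* Put $\hat G(x,t)=t^kG_1(x/t)$ for $t>0$. Its $k$th derivatives are bounded. This needs checking only near the unit sphere, for small $t$. There (6) gives

$$\hat G=G^\infty(x)+\sum_i\phi_i(x)\big(t^kF_{p_i}(x/t)-G^\infty(x)\big),$$

and each $t^kF_{p_i}(x/t)$ is $C^{k-1}$ and piecewise polynomial of degree $k$.

Extend $\hat G$ to $t=0$ by continuity. Extend it to $t<0$ by Hestenes' reflection [10]: for $t>0$ put $\hat G(x,-t)=\sum_{l=1}^kc_l\hat G(x,lt)$, where $\sum_lc_ll^j=(-1)^j$ for $0\le j<k$. The result is a homogeneous $C^{k-1,1}$ map on $\Re^{n+1}$. It has conic spline values on the cone over $E\times\{1\}$, and a conic spline jet on the closed cone over $A\times\{1\}$. If $E$ or $A$ is empty, take the corresponding cone to be $\{0\}$.

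On all of $\Re^{n+1}$, impose the constraint $|B|\le\|\hat G\|$ on the $k$th derivative $B$. On the closed cone over $\Omega_i\times\{1\}$, require in addition that the restriction of $B$ to $\Re^n\times\{0\}$ lie in $K_i^{4\delta}$. The map $\hat G$ satisfies these constraints. Theorem 2, with tolerance $\delta$, gives a homogeneous spline $\hat F$. Then $F=\hat F(\cdot,1)$ has the required data and satisfies $\mathcal K^{5\delta}$. Take $\delta=\epsilon/5$. □

Taking $K_0$ to be a ball solves the sharp extension problem within splines.

**Corollary 1** *Let $f$ be piecewise polynomial of degree at most $k$ on a bounded polyhedral set. If $f$ has a $C^{k-1,1}$ extension to $\Re^n$, then it has a spline extension of degree $k$. The infimum of $\|F\|$ over spline extensions equals its infimum over all $C^{k-1,1}$ extensions. The same holds for spline jets on arbitrary polyhedral sets.*

Constraints that vary from region to region identify the closure of the splines.

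**Corollary 2** *Let $G\in C^{k-1,1}$ and let $\Omega$ be a full-dimensional polytope. Then $G$ is a limit of splines of degree $k$ in $W^{k,\infty}(\Omega)$ if and only if $D^kG$ is a limit in $L^\infty(\Omega)$ of step functions on finite polyhedral subdivisions. In that case the splines can be chosen to keep any data of $G$ allowed in Theorem 3.*

**Proof:** Necessity is clear. For sufficiency, let the $\Omega_i$, $i\geq1$, be the cells of a step function close to $D^kG$. Let the $K_i$ be small balls around its values, and let $K_0$ be a large ball. Apply Theorem 3. □

## 5 Convexity versus Strong Convexity

We return to quadratic splines. We use the following theorem of Azagra, Le Gruyer and Mudarra [1]; see also [2]. Let $L>0$, and let $f$ and $g$ be given on a subset of $\Re^n$. There is a convex function with $L$-Lipschitz gradient, having values $f$ and gradients $g$ on that subset, if and only if

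$$f(y)-f(x)-g(x)^T(y-x)\ge\frac1{2L}|g(y)-g(x)|^2 \tag{7}$$

for all points $x,y$ of the subset. For finite sets, the first assertion below holds with $\epsilon=0$ by [19].

**Theorem 4** *Let $A\subset\Re^n$ be a polyhedral set. Let $f:A\to\Re$ be piecewise quadratic and let $g:A\to\Re^n$ be piecewise affine. Put $D(x,y)=f(y)-f(x)-g(x)^T(y-x)$. Say that a quadratic spline $F$* interpolates *if $F=f$ and $\nabla F=g$ on $A$.*

1. *Let $\mu<L$. Interpolating quadratic splines with $(\mu-\epsilon)I\preceq\nabla^2F\preceq(L+\epsilon)I$ exist for every $\epsilon>0$ if and only if, for all $x,y\in A$,*

$$D(x,y)-\frac\mu2|y-x|^2\ge\frac{|g(y)-g(x)-\mu(y-x)|^2}{2(L-\mu)} . \tag{8}$$

2. *A strongly convex interpolating quadratic spline exists if and only if $g$ is Lipschitz on $A$ and, for some $c>0$, $D(x,y)\ge c|y-x|^2$ for all $x,y\in A$.*

3. *If $A$ is bounded, then $f$ alone extends to a strongly convex quadratic spline if and only if it extends to a strongly convex function with Lipschitz gradient.*

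**Proof:** Inequality (8) is (7) for the data $f-\frac\mu2|x|^2$ and $g-\mu x$, with constant $L-\mu$. If it holds, some $G\in C^{1,1}$ has the given data and satisfies $\mu I\preceq\nabla^2G\preceq LI$. This $G$ has a spline jet on $A$, so Theorem 3 applies. Conversely, the splines in assertion 1 give (8) with $\mu-\epsilon$ and $L+\epsilon$ in place of $\mu$ and $L$. Let $\epsilon\to0$.

The conditions in assertion 2 are clearly necessary. If they hold and $g$ has Lipschitz constant $\Lambda$, take $\mu=c$ and $L=c+(\Lambda+c)^2/c$. Then (8) holds, and assertion 1 applies with $\epsilon<c$.

Assertion 3 is Theorem 3 with only values prescribed. □

For example, a strongly convex $C^1$ piecewise quadratic function on a full-dimensional polyhedron, bounded or not, always extends to a strongly convex quadratic spline on $\Re^n$. The monotone counterpart is the case $k=1$.

**Corollary 3** *A piecewise affine map $g$ from a polyhedral set $A\subset\Re^n$ to $\Re^n$ extends to a strongly monotone piecewise affine map on $\Re^n$ if and only if it is Lipschitz and strongly monotone on $A$.*

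**Proof:** Necessity is clear. Conversely, $x-\gamma g(x)$ is a strict contraction on $A$ for small $\gamma>0$. Kirszbraun's theorem extends it to $\Re^n$ with the same Lipschitz constant. Theorem 3 then gives a piecewise affine strict contraction $F$ extending it. The map $(x-F(x))/\gamma$ is the required extension. □

Two features of Theorem 3 cannot be removed.

**Theorem 5** *There is a convex $C^{1,1}$ function on $\Re^2$ that is quadratic on each of three segments, but agrees on their union with no convex quadratic spline. Hence Theorem 3 fails for $\epsilon=0$. It also fails if $K_0$ is not required to be convex.*

**Proof:** On the trapezoid $Z=\{1\le x_2\le3,\ |x_1|\le x_2\}$, let $f=x_1^2/x_2$ and $g=\nabla f$. With $s=x_1/x_2$ and $s'=y_1/y_2$ we have

$$D(x,y)=y_2(s'-s)^2,\qquad|g(y)-g(x)|^2=(s'-s)^2\big(4+(s+s')^2\big)\le8(s'-s)^2 .$$

So (7) holds with $L=4$, and $f$ has a convex $C^{1,1}$ extension to $\Re^2$.

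Let $E$ consist of the three segments of $Z$ with $x_2=1,2,3$. On each of them $f$ is quadratic. Every segment $\{(st,t)\mid1\le t\le3\}$ with $|s|\le1$ meets $E$ in its endpoints and its midpoint, and $f=s^2t$ is affine along it. A convex function equal to $f$ on $E$ must therefore equal $f$ on all of $Z$. It cannot be piecewise quadratic.

For the last assertion take $k=1$. Tile the complement of the line $x_1=x_2$ by dyadic squares. Let $G$ be the distance to the union of the line and the boundaries of the squares. Then $G$ is Lipschitz, vanishes on the line, and has its gradient in $K_0=\{(\pm1,0),(0,\pm1)\}$ almost everywhere. A piecewise affine function that vanishes on a segment of the line has a full-dimensional piece whose gradient is orthogonal to $(1,1)$. That gradient is at distance at least $1/\sqrt2$ from $K_0$. □

## 6 Concluding Remarks

Adjacent pieces of a spline are tightly linked, but this rigidity does not restrict what a spline can do on a polyhedral set. Spline jets on any polyhedral set, and spline values on a bounded one, extend to a spline of the same degree as soon as they have a $C^{k-1,1}$ extension. Convex constraints on the highest derivative survive with an arbitrarily small loss. For strongly convex quadratic splines with prescribed values and gradients, this gives a complete test by two-point inequalities. For merely convex splines with prescribed values, the loss cannot be avoided.

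Three questions remain. First, our proof uses compactness and a fixed point theorem, so it does not say how the number of pieces depends on $\epsilon$. Second, when values alone are prescribed on an unbounded set, we have treated only conic data. Third, the example in Theorem 5 prescribes no gradients, and we do not know whether assertion 1 of Theorem 4 holds with $\epsilon=0$.
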